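# ON LOCAL DAMPING AND THE TRANSIENT PHASE OF CONSTRAINED NEWTON MULTIGRID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kornhuber's monotone multigrid methods with constrained Newton linearization attain multigrid speed after an unspecified number of steps. We determine the worst-case order of this number for smooth semilinear problems with uniformly positive solutions on uniform grids in $d=2,3$ dimensions. We use the original damping rule, a fixed Lipschitz constant and red–black ordering. The worst convergence rate for errors of energy norm at most $\varepsilon$ is $1-\Theta(\min\{1,h^2+h^{2d-2}/\varepsilon\})$. For bounded initial errors, the longest transient phase takes $\Theta(h^{-2})$ cycles if $d=2$ and $\Theta(h^{-2}|\log h|)$ cycles if $d=3$. In a three-dimensional example, at least $ch^{-2}$ cycles are needed even when starting from the exact coarse grid solution. A modified damping rule of the same cost removes this delay.

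*Key words and phrases.* Monotone multigrid, local damping, lower bounds, nested iteration.

## 1. Introduction

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$. We are concerned with the boundary value problem

$$-\Delta u+\Phi'(u)=f\ \text{ in }\Omega,\qquad u=1\ \text{ on }\partial\Omega. \tag{1.1}$$

The function $\Phi$ equals $+\infty$ for negative arguments and satisfies

$$\Phi\in C^2[0,\infty),\qquad 0\le\Phi''\le K,\qquad |\Phi''(z)-\Phi''(z')|\le L|z-z'| \tag{1.2}$$

with fixed $K,L>0$. Our main example is

$$\Phi''(z)=\min\{z,4\},\qquad \Phi'(z)=\tfrac12z^2\ \text{ on }[0,4],\qquad L=1. \tag{1.3}$$

For $k=1,\dots,j$, let $\mathcal S_k\subset H_0^1(\Omega)$ be the linear finite elements on the uniform Kuhn triangulation of mesh size $h_k=2^{-k}$, whose edges have directions in $\{0,1\}^d$. The interior nodes, nodal basis functions and nodal interpolation are denoted by $\mathcal N_k$, $\lambda_p^{(k)}$ and $I_k$. We put $h=h_j$ and

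$$a(v,w)=\int_\Omega\nabla v\cdot\nabla w\,dx,\qquad \langle v,w\rangle=h^d\sum_{p\in\mathcal N_j}v(p)w(p),$$

with associated norms $\|\cdot\|$ and $|\cdot|_0$ on $\mathcal S_j$. The discrete solution $u_j$ minimizes

$$F(w)=\tfrac12a(w,w)-\int_\Omega fw\,dx+\langle\Phi(w),1\rangle,\qquad w\in1+\mathcal S_j.$$

We assume throughout that it stays away from the singularity,

$$u_j\ge\tfrac12. \tag{1.4}$$

Kornhuber [7] introduced globally convergent multigrid methods for a larger class of piecewise smooth problems. They combine nonlinear Gauß–Seidel smoothing, constrained Newton linearization and *local damping*. For $d=2$, under non-degeneracy and a technical condition, his Theorems 5.6 and 6.1 provide indices $\nu_j$ such that, in the present setting,

$$\|u_j^{\nu_j+n}-u_j\|\le C(1-cj^{-4})^n\,\|u_j^{\nu_j}-u_j\|\qquad\forall n\ge0. \tag{1.5}$$

We call $\nu_j$ *entry indices* if (1.5) holds with some $c,C>0$ independent of $j$. No estimate of $\nu_j$ is given in [7]. The experiments reported there suggest that it is small for nested iteration.

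Non-asymptotic estimates are available for related methods. For smooth problems, see [2, 6] and the mesh-independent rates for nonlinear subspace correction in [10, 11]. For monotone multigrid applied to obstacle problems, see the survey [4], the global rates of Badea [1], and the upper and lower bounds in [13]. Mesh-dependent iteration counts of active set methods are studied in [9]. Truncated nonsmooth Newton multigrid [5] uses a global line search. These results do not cover local damping, and we know of no previous lower bound for it.

Under (1.2) and (1.4) there is no free boundary and no large Lipschitz constant, so one might expect bounded entry indices. We show that they are as large as the smoother permits. For red–black ordering and the Lipschitz constant $L$ at every node, we prove the following.

- Mesh-independent contraction holds on an energy ball of radius $h^{2d-2}$, and on no ball of larger order (Theorem 4.2).
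- For bounded initial errors, the worst-case entry index has order $h^{-2}$ if $d=2$ and $h^{-2}|\log h|$ if $d=3$ (Theorem 5.4). In our examples, all corrections on coarse levels vanish for that many cycles.
- For (1.3), $d=3$ and a fixed smooth $f$, at least $ch^{-2}$ cycles are needed to get from $u_{j-1}$ to discretization accuracy in $L^2$ (Theorem 6.3).

The cause is the computable bound [7, (5.6)], which adds up all previous corrections. Adding only the largest correction of each level enlarges the radius to $j^{-1}$ for $d=2$ and to $h$ for $d=3$ (Theorem 3.3). The radius $h$ is optimal in a class of bounds that includes the localized versions of both. Our statements concern the algorithm as written in [7], not any particular implementation.

## 2. Coarse Grid Correction with Local Damping

One cycle of the method reads $\bar u=\mathcal Mu_j^\nu$, $u_j^{\nu+1}=\mathcal C\bar u$. The smoother $\mathcal M$ minimizes $F$ successively and exactly in the directions $\lambda_p^{(j)}$. The correction $\mathcal C$ never increases $F$ [7, Proposition 4.1]. We need its precise form only for $\bar u>0$, where the standard and truncated versions coincide.

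Let $Q$ be the second order Taylor polynomial of $F$ at $\bar u$. Number the basis functions of all levels from fine to coarse as $\lambda_l=\lambda_{p_l}^{(k_l)}$, using the order of the smoother on level $j$. Starting from $w_0=\bar u$, put $w_l=w_{l-1}+y_l\lambda_l$. The last $w_l$ is $\mathcal C\bar u$. To define $y_l$, let

$$r_l=-Q'(w_{l-1})\lambda_l,\qquad a_l=Q''(\lambda_l,\lambda_l),\qquad m_l=\langle\lambda_l,1\rangle=h_{k_l}^d,\qquad L_l=Lm_l.$$

Thus all pointwise Lipschitz constants of [7] equal $L$. For (1.3) and $\bar u\le2$, no smaller choice is admissible.

Let $z_l$ be the projection of $r_l/a_l$ onto a closed interval $Z_l\ni0$ that enforces $\frac12\bar u\le w_l\le2\bar u$. According to [7, (5.5)], $y_l$ has the sign of $z_l$ and

$$|y_l|=\min\left\{|z_l|,\ \frac{2\,(|r_l|-L_lB_l^2)_+}{a_l+L_l(B_l+|z_l|)}\right\}. \tag{2.1}$$

Here $B_l$ is an upper bound for $|w_{l-1}-\bar u|$ at the nodes where $\lambda_l>0$. Two such bounds, both updated in constant time, are

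$$B_l^{\rm sum}=\sum_{i<l}|y_i|,\qquad B_l^{\max}=\sum_{k=1}^j\ \max_{i<l,\ k_i=k}|y_i|, \tag{2.2}$$

where empty maxima are zero. The method of [7] uses $B_l^{\rm sum}$, and so do we unless stated otherwise.

We assume that the intervals are not needlessly small:

$$|z|\le\tfrac12\min\bar u-B_l^{\max}\quad\Longrightarrow\quad z\in Z_l. \tag{2.3}$$

This holds for the largest admissible intervals. It also holds whenever the defect obstacles are restricted at least as generously as by taking extremal values over supports [8].

From now on $j$ is sufficiently large. Constants $c,C>0$ may depend on $K$, $L$ and fixed auxiliary functions, but not on $j$ or $\varepsilon$. We write $\sim$ for two-sided bounds with such constants. For example, $a_l\sim h_{k_l}^{d-2}$ and

$$\mathcal E(w):=F(w)-F(u_j)\sim\|w-u_j\|^2\qquad\forall w\in 1+\mathcal S_j,\ w\ge0.$$

**Lemma 2.1.** *For any choice of the upper bounds $B_l$, the decrease $\delta_l=Q(w_{l-1})-Q(w_l)$ satisfies*

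$$\delta_l\ge\tfrac12a_ly_l^2,\qquad \delta_l\ge L_lB_l^2|y_l|,\qquad \tfrac14\delta_l\le F(w_{l-1})-F(w_l)\le\tfrac74\delta_l. \tag{2.4}$$

*Proof.* Let $y=|y_l|>0$ and $B=B_l$. We have $\delta_l=|r_l|y-\frac12a_ly^2$ and $y\le|z_l|\le|r_l|/a_l$. This gives the first inequality. From (2.1) we obtain

$$\delta_l\ge L_ly\,(B^2+\tfrac12By+\tfrac12y^2),$$

which gives the second. By (1.2), the change of $F-Q$ in this step has modulus at most

$$\tfrac12L_l\int_0^y(B+s)^2\,ds=\tfrac12L_ly\,(B^2+By+\tfrac13y^2).$$

This is at most $\frac34\delta_l$, because $\frac14B^2-\frac18By+\frac5{24}y^2\ge0$. □

## 3. Non-Asymptotic Convergence Rates

In this section the ordering within each level is arbitrary. We estimate

$$\rho_j(\varepsilon)=\sup\left\{\frac{\mathcal E(\mathcal C\mathcal Mw)}{\mathcal E(w)}\ :\ w\in1+\mathcal S_j,\ w\ge0,\ 0<\|w-u_j\|\le\varepsilon\right\}.$$

Define the residual by $R(w)(p)=h^{-d}F'(w)\lambda_p^{(j)}$. With the five- or seven-point Laplacian $\Delta_h$ and $e=w-u_j$, we have

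$$R(w)=-\Delta_he+\sigma e,\qquad 0\le\sigma\le K, \tag{3.1}$$

where $\sigma(p)$ is a difference quotient of $\Phi'$.

**Lemma 3.1.** *Let $w\ge0$, $\bar u=\mathcal Mw$ and $\bar e=\bar u-u_j$. Then*

$$F(w)-F(\bar u)\ge ch^2\big(\|\bar e\|^2+\|\bar e\|_\infty^2\big).$$

*Proof.* Put $s=\bar u-w$. Strong convexity of the scalar problems yields

$$F(w)-F(\bar u)\ge h^{-2}|s|_0^2. \tag{3.2}$$

Immediately after relaxation at $p$, either the residual at $p$ vanishes, or it is positive and $\bar u(p)=0$. In the latter case $\bar e(p)<0$. Later steps change this residual by at most $t(p)=h^{-2}\sum_q|s(q)|$, where $q$ runs over the stencil neighbors of $p$. Hence $\operatorname{sign}(\bar e)R(\bar u)\le t$, and (3.1) implies

$$\|\bar e\|^2\le\langle t,|\bar e|\rangle,\qquad -\Delta_h|\bar e|\le t.$$

The first inequality gives $\|\bar e\|\le C|t|_0$. The second gives $\|\bar e\|_\infty\le C|t|_0$ by the maximum principle and a sine expansion, since $\sum_{n\in\mathbb N^d}|n|^{-4}<\infty$. Finally, $|t|_0\le Ch^{-2}|s|_0$. □

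For coefficient vectors, put $|||x|||^2=\sum_la_lx_l^2$. We use two standard facts of linear multilevel theory [3, 12]. First, every $v\in\mathcal S_j$ has a splitting

$$v=\sum_lx_l\lambda_l,\qquad |||x|||\le C\|v\|. \tag{3.3}$$

Second, the strengthened Cauchy–Schwarz inequality gives

$$\Big|\sum_{i<l}y_ix_l\,a(\lambda_i,\lambda_l)\Big|\le C\,|||x|||\,|||y|||. \tag{3.4}$$

Summation over the levels also shows

$$\Big|\sum_{k_l\ge k}|x_l|\lambda_l\Big|_0\le Ch_k|||x|||. \tag{3.5}$$

By (3.5), inequality (3.4) remains valid with $Q''$ in place of $a$. It also implies $\|\sum_l y_l\lambda_l\|\le C|||y|||$.

Let $B$ be the value of either bound in (2.2) after the last correction. The Cauchy–Schwarz inequality yields $B^2\le C\Gamma|||y|||^2$, where

$$\Gamma^{\rm sum}=h^{2-2d},\qquad \Gamma^{\max}=\begin{cases}j,&d=2,\\ h^{-1},&d=3.\end{cases}$$

The next proof follows the usual subspace correction argument [11, 12], with an additional term due to damping.

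**Lemma 3.2.** *If $\bar u\ge\frac14$, then for both bounds in (2.2)*

$$F(\bar u)-F(\mathcal C\bar u)\ge c\min\{\|\bar e\|^2,\ \|\bar e\|/\Gamma,\ 1/\Gamma\}.$$

*Proof.* By Lemma 2.1 it suffices to bound $|||y|||^2$ from below. Choose $C_0\ge16$ with $L_l\le C_0a_l$ for all $l$. If $B\ge1/C_0$, then $|||y|||^2\ge c/\Gamma$.

Let $B<1/C_0$. Then $[-\frac1{16},\frac1{16}]\subset Z_l$ by (2.3). If $y_l=z_l$, then $|z_l|\le B<\frac1{16}$, so that $r_l=a_ly_l$. Otherwise (2.1) gives

$$|r_l|\le L_lB^2+\tfrac12|y_l|\big(a_l+L_lB+C_0|r_l|\big)\le L_lB^2+a_l|y_l|+\tfrac12|r_l|.$$

In both cases $|r_l|\le2L_lB^2+2a_l|y_l|$. Split $\bar e$ according to (3.3). Then (3.4) and (3.5) lead to

$$\|\bar e\|^2\le Q'(\bar u)\bar e=-\sum_lx_lr_l-\sum_{i<l}y_ix_lQ''(\lambda_i,\lambda_l)\le C\big(B^2+|||y|||\big)\|\bar e\|.$$

Thus $\|\bar e\|\le C(\Gamma|||y|||^2+|||y|||)$, and the assertion follows. □

**Theorem 3.3.** *Assume (1.2), (1.4) and (2.3). The method with $B^{\rm sum}$ satisfies*

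$$1-\rho_j(\varepsilon)\ge c\min\{1,\ h^2+h^{2d-2}/\varepsilon\}\qquad\forall\varepsilon>0. \tag{3.6}$$

*The method with $B^{\max}$ satisfies*

$$1-\rho_j(\varepsilon)\ge c\min\{1,\ (\Gamma^{\max}\varepsilon)^{-1}\}\qquad\text{for }0<\varepsilon\le c\,(\Gamma^{\max})^{-1/2}. \tag{3.7}$$

*Proof.* The right-hand sides do not increase with $\varepsilon$, so we may take $\|w-u_j\|=\varepsilon$. We may also assume $\mathcal E(\bar u)\ge\frac12\mathcal E(w)$, which gives $\|\bar e\|\sim\varepsilon$.

Lemma 3.1 provides the term $h^2$ in (3.6) and settles the case $\varepsilon\ge1$. Let $\varepsilon<1$. If $\bar u\ge\frac14$, we apply Lemma 3.2. If not, then $\|\bar e\|_\infty\ge\frac14$, and the smoother alone lowers $F$ by at least $ch^2\ge c\varepsilon h^{2d-2}$.

For (3.7), note that (3.3) implies $\|\bar e\|_\infty^2\le C\Gamma^{\max}\|\bar e\|^2$. The restriction on $\varepsilon$ therefore guarantees $\bar u\ge\frac14$, and Lemma 3.2 applies. □

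**Corollary 3.4.** *Under the same assumptions, let $u_j^0\ge0$ and $\|u_j^0-u_j\|\le C$. After at most $Cj^{d-2}h^{-2}$ cycles, the method with $B^{\rm sum}$ reduces $\mathcal E$ by a mesh-independent factor in every cycle.*

*Proof.* As long as $\|u_j^\nu-u_j\|\ge h^{2d-2}$, estimate (3.6) shows that $\mathcal E(u_j^\nu)^{1/2}+h^{2d-4}$ decreases by a factor $1-ch^2$. This can happen at most $Ch^{-2}\log(1+Ch^{4-2d})$ times. All later errors are bounded by $Ch^{2d-2}$, and we apply (3.6) again. □

## 4. The Size of the Asymptotic Regime

In the remainder of the paper we use red–black ordering on level $j$. A node $p$ is *red* if the coordinates of $p/h$ have an even sum, and *black* otherwise. Red nodes come first, in lexicographic order. The ordering on coarser levels remains arbitrary.

Let $P$ denote averaging over the $2d$ stencil neighbors, with zero boundary values, so that $-\Delta_h=2dh^{-2}(I-P)$. Assume $u_j^0\ge u_j-\frac14$. A smoothing step at $p$ has two effects.

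(i) It replaces the error $e(p)$ by $\theta'(Pe)(p)$.

(ii) It sets the residual $R(p)$ to zero and adds $\theta R(p)/(2d)$ to the residual of each neighbor.

Both $\theta$ and $\theta'$ have the form $(1+h^2\sigma/(2d))^{-1}\in[1-Kh^2,1]$, with a difference quotient $\sigma$ of $\Phi'$. For $\theta$, the quotient is taken between the old and new values at $p$. By (i), the bound $e\ge-\frac14$ is preserved, so the smoother never meets the singularity.

By (ii), the residual $R^\nu=R(\mathcal M^{\nu+1}u_j^0)$ of plain Gauß–Seidel relaxation vanishes at black nodes. At red nodes,

$$R^\nu=(P\Theta)^{2\nu+1}(I+P\Theta)R(u_j^0), \tag{4.1}$$

where each occurrence of $\Theta$ stands for its own diagonal matrix of factors $\theta$. The maps $P\Theta$ do not increase the maximum norm. Telescoping therefore gives

$$\|(P\Theta)^n\psi-\psi\|_\infty\le Cnh^2\|\psi\|_{C^2}\qquad\forall\psi\in C_0^\infty(\Omega). \tag{4.2}$$

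**Lemma 4.1.** *Let $\bar u\ge\frac14$, $R=R(\bar u)$ and $h^2\|R\|_\infty\le\frac14$. For any choice of the bounds $B_l$, the correction at a red node $p_l$ of level $j$ satisfies*

$$\frac{h^2}{4d}\big(|R(p_l)|-LB_l^2\big)_+\le|y_l|\le\frac{h^2}{d}\big(|R(p_l)|-LB_l^2\big)_+. \tag{4.3}$$

*Proof.* Red nodes are not coupled, so $|r_l|=h^d|R(p_l)|$. Moreover, $2dh^{d-2}\le a_l\le4dh^{d-2}$. Hence $|r_l|/a_l\le\frac1{16}$ at all red nodes, and (2.3) gives $z_l=r_l/a_l$. The upper bound is immediate from (2.1).

If the bracket in (4.3) is positive, then $B_l\le Ch^{-1}$ and thus $L_l(B_l+|z_l|)\le a_l$. Now (2.1) gives $|y_l|\ge(|r_l|-L_lB_l^2)/a_l$. □

We call the bounds $B_l$ *hereditary* if

$$B_l\ge\max\{B_i,|y_i|\}\qquad\text{whenever }i<l\text{ and }\operatorname{supp}\lambda_i\subset\operatorname{supp}\lambda_l.$$

Both bounds in (2.2) are hereditary. They remain so if only corrections overlapping $\lambda_l$ are counted.

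**Theorem 4.2.** *Assume (1.2), (1.4), (2.3) and red–black ordering.*

(a) *The method with $B^{\rm sum}$ satisfies $1-\rho_j(\varepsilon)\sim\min\{1,\ h^2+h^{2d-2}/\varepsilon\}$ for all $\varepsilon>0$.*

(b) *For $d=3$ and any hereditary bounds, $1-\rho_j(\varepsilon)\le C(h/\varepsilon)^{2/5}$ for $0<\varepsilon\le1$.*

*Proof.* In view of (3.6), only upper bounds for $1-\rho_j$ are required. Since $\rho_j$ is nonnegative and nondecreasing, we may assume that $\varepsilon$ and the asserted right-hand sides are small.

We perturb a smooth error by spikes of little energy. Let $v$ be the positive multiple of $I_j\prod_i\sin\pi x_i$ with $\|v\|=\frac12$, and let $\mathbf e$ be the first unit vector. For $1\le k\le j-3$, put

$$u_j^0=u_j+\varepsilon v+g,\qquad g=b\sum_{p\in\mathcal N_k}\lambda^{(j)}_{p+h\mathbf e}.$$

With a large constant $C_2$, we choose

$$\text{(a)}\quad k=j-3,\quad b=C_2(h^2\varepsilon+h^d\sqrt\varepsilon),\qquad\quad\text{(b)}\quad h_k\sim(h/\varepsilon)^{1/5},\quad b=C_2\sqrt\varepsilon.$$

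Since $v$ and $\Delta_hv$ are uniformly bounded, (3.1) yields

$$|F'(w)W|\le C_1\varepsilon\langle1,|W|\rangle+C\|w-u_j-\varepsilon v\|\,\|W\| \tag{4.4}$$

for all $w\ge0$ and $W\in\mathcal S_j$, with $C_1$ independent of $C_2$. We first show that

$$LB_l^2\ge2C_1\varepsilon\qquad\text{whenever }k_l\le k. \tag{4.5}$$

By (4.1), $R^0=2dh^{-2}(P-P^3)g+O(\varepsilon+b)$ at red nodes. As $b$ is small, Lemma 4.1 applies. At the red nodes $q=p-2h\mathbf e$, $p\in\mathcal N_k$, we have $Pg(q)=0$ and $P^3g(q)\ge(2d)^{-3}b$. Hence $|R^0(q)|\ge cbh^{-2}\ge4C_1\varepsilon$ for large $C_2$. For the index $i$ of each such $q$, (4.3) shows that

$$LB_i^2\ge2C_1\varepsilon\qquad\text{or}\qquad|y_i|\ge cb.$$

In case (b), heredity gives (4.5). In case (a), either the first alternative occurs for some $q$, or $B_l\ge cbh^{-d}\ge cC_2\sqrt\varepsilon$. Again (4.5) follows.

We now bound the decrease of energy. For $s=\bar u-u_j^0$, convexity, (3.2) and (4.4) give

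$$h^{-2}|s|_0^2\le F(u_j^0)-F(\bar u)\le C(h\varepsilon+\|g\|)\,h^{-1}|s|_0.$$

Thus $\|s\|^2$ and $F(u_j^0)-F(\bar u)$ are at most $C(h\varepsilon+\|g\|)^2$.

Next let $W=\sum_ly_l\lambda_l$ and $\delta=\sum_l\delta_l$. Convexity of $Q$ and (4.4) imply

$$\delta\le|F'(\bar u)W|\le C_1\varepsilon\sum_lm_l|y_l|+C\|g+s\|\,|||y|||.$$

By (4.5) and (2.4), the terms with $k_l\le k$ contribute at most $\delta/2$. By (3.5), the other terms of the sum contribute at most $Ch_k\varepsilon|||y|||$. Since $|||y|||^2\le2\delta$, we obtain $\delta\le C(h_k\varepsilon+\|g\|)^2$. Using (2.4) once more, we arrive at

$$F(u_j^0)-F(u_j^1)\le C\big(h_k^2\varepsilon^2+\|g\|^2\big),\qquad \|g\|^2\le Cb^2h^{d-2}h_k^{-d}.$$

The bracket is at most $C\varepsilon^2(h^2+h^{2d-2}/\varepsilon)$ in case (a), and $C\varepsilon^2(h/\varepsilon)^{2/5}$ in case (b). In particular $\|g\|\le\varepsilon/4$, so that $\varepsilon/4\le\|u_j^0-u_j\|\le\varepsilon$. Division by $\mathcal E(u_j^0)\sim\varepsilon^2$ completes the proof. □

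## 5. The Length of the Transient Phase

Theorem 4.2 concerns a single cycle. We now show that slow convergence can persist.

Call a cycle *idle* if all $y_l$ vanish except at the red nodes of level $j$. The result of $\mathcal M$ does not depend on the red values of its argument. Hence, as long as all preceding cycles are idle,

$$\mathcal Mu_j^\nu=\mathcal M^{\nu+1}u_j^0, \tag{5.1}$$

and the residual of the smoothed iterate is given by (4.1).

Idle cycles arise as follows. The threshold $LB_l^2$ rises almost to the maximum of the residual while the red nodes are visited. Coarse basis functions average over both colors and see only about half of this maximum.

Let $\chi\in C(\bar\Omega)$ be nonnegative, with $\max\chi=1$ and $\chi=0$ on $\partial\Omega$. Choose $s_\chi>0$ such that the extension of $\chi$ by zero varies by at most $\frac1{32}$ on closed cubes of side $s_\chi$. All cubes are parallel to the axes. We call $\tau:\mathcal N_j\to[0,1]$ *dense* if, in each open cube of this size contained in $\Omega$, at least one percent of the nodes are red and satisfy $\tau\ge\frac{31}{32}$.

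**Lemma 5.1.** *There is a constant $C_\chi$ with the following property. Let $\bar u\ge\frac14$, and let $R=R(\bar u)$ vanish at black nodes. Assume that*

$$\big||R|-A\chi\tau\big|\le\tfrac1{32}A\quad\text{at red nodes},\qquad C_\chi h^{2d-4}\le A\le h^{-1}, \tag{5.2}$$

*with a dense $\tau$. Then the cycle with $B^{\rm sum}$ is idle.*

*Proof.* Lemma 4.1 applies. We claim that, at every red node of level $j$,

$$LB_l^2\ge A\big(\chi(p_l)-\tfrac18\big). \tag{5.3}$$

Suppose this fails. Then $\chi(p_l)>\frac18$, so the cube $p_l+(-s_\chi,0)^d$ lies in $\Omega$. It contains at least $ch^{-d}$ red nodes $p_i$ with $\tau(p_i)\ge\frac{31}{32}$. All of them precede $p_l$ and satisfy

$$|R(p_i)|\ge A\big(\chi(p_l)-\tfrac3{32}\big)\ge LB_l^2+\tfrac1{32}A\ge LB_i^2+\tfrac1{32}A.$$

Summing (4.3), we get $B_l\ge cAh^{2-d}$. For large $C_\chi$ this implies $LB_l^2\ge A$, a contradiction.

By (5.3), $LB_l^2\ge\frac{27}{32}A$ once all red nodes have been visited. By (5.2), (5.3) and (4.3), every red correction has modulus at most $\frac5{32}Ah^2/d$. At this stage the intermediate iterate $w$ therefore satisfies

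$$h^{-d}|Q'(w)\lambda_p^{(j)}|\le\begin{cases}\frac{33}{32}A,&p\text{ red},\\[2pt] \frac{10}{32}A,&p\text{ black}.\end{cases}$$

In particular, (2.1) gives zero corrections at all black nodes.

The function $\lambda_p^{(j-1)}$ has the value $1$ at $p$, the value $\frac12$ at $p\pm h\eta$ for $\eta\in\{0,1\}^d\setminus\{0\}$, and vanishes at all other nodes. Its sums over red and black nodes are thus equal. By linearity the same is true for every $\lambda_l$ with $k_l<j$. Inductively,

$$|r_l|\le\tfrac{43}{64}Am_l<\tfrac{27}{32}Am_l\le L_lB_l^2,$$

and $y_l=0$ for all these $l$. □

In three dimensions, no special shape of the initial error is needed.

**Proposition 5.2.** *Let $d=3$ and $u_j^0\ge u_j-\frac14$. Suppose that the residuals $R(u_j^0)$ converge uniformly at the nodes to a function $R_\infty\in C(\bar\Omega)\setminus\{0\}$ vanishing on $\partial\Omega$. Then the first $ch^{-2}$ cycles are idle, where $c$ depends on $R_\infty$.*

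*Proof.* Put $A=2\|R_\infty\|_\infty$, and choose $\psi\in C_0^\infty(\Omega)$ with $\|\psi-R_\infty\|_\infty\le A/400$. By (4.1) and (4.2), $|R^\nu-2R_\infty|\le A/32$ at red nodes if $\nu h^2\le c$. Apply Lemma 5.1 inductively with $\chi=2|R_\infty|/A$ and $\tau=1$. □

Now fix $\chi\in C_0^\infty(\Omega)$ with $\chi\ge0$ and $\max\chi=1$, and set

$$\psi_\kappa(x)=\chi(x)\sin\kappa x_1. \tag{5.4}$$

The inequality $|\sin t|\ge\frac{31}{32}$ holds on more than $15$ percent of each period. Hence, if $\kappa$ is large and $\kappa h$ is small, every $\tau$ that agrees with $|\sin\kappa x_1|$ for odd $x_1/h$ is dense.

**Proposition 5.3.** *Let $d\in\{2,3\}$ and $Ch^{2d-3}\le\varepsilon\le1$ with sufficiently large $C$. There is an initial iterate with $\|u_j^0-u_j\|\sim\varepsilon$ such that, for all*

$$\nu\le c\min\{h^{-2},\ \varepsilon^2h^{6-4d}\},$$

*cycle $\nu$ is idle and $\mathcal E(u_j^\nu)\ge\frac12\mathcal E(u_j^0)$.*

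*Proof.* With a large constant $\kappa_0$, put

$$\kappa=\kappa_0\max\{1,h^{2d-4}/\varepsilon\},\qquad u_j^0=u_j+\varepsilon\kappa^{-1}I_j\psi_\kappa,\qquad A=2\varepsilon\kappa.$$

Then $\kappa h$ is small, $u_j^0\ge u_j-\frac14$, and $A$ lies in the range required by (5.2). We have $-\Delta_h\psi_\kappa=\kappa^2\psi_\kappa+O(\kappa+\kappa^4h^2)$. This gives $\|u_j^0-u_j\|\sim\varepsilon$. Together with (4.1) and (4.2), it also gives

$$|R^\nu-A\psi_\kappa|\le CA\big(\kappa^{-1}+(\nu+1)\kappa^2h^2\big)\quad\text{at red nodes}.$$

By Lemma 5.1 and induction, the cycles are idle as long as $(\nu+1)\kappa^2h^2\le c$.

All residuals occurring in the corresponding plain Gauß–Seidel sweeps are bounded by $CA$. By convexity, a step at $p$ lowers $F$ by at most $h^{d+2}R(p)^2$. Each sweep thus lowers $F$ by at most $Ch^2\kappa^2\varepsilon^2$. For small $c$, (5.1) yields

$$\mathcal E(u_j^\nu)\ge\mathcal E(\mathcal M^{\nu+1}u_j^0)\ge\tfrac12\mathcal E(u_j^0).\qquad\square$$

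We can now determine the order of the entry indices.

**Theorem 5.4.** *Assume (1.2), (1.4), (2.3) and red–black ordering, and use $B^{\rm sum}$. Nonnegative initial iterates with uniformly bounded energy errors admit entry indices*

$$\nu_j\le Cj^{d-2}h^{-2}.$$

*Conversely, let $f\equiv\Phi'(1)$, so that $u_j\equiv1$. There is a positive function $u^0\in C^\infty(\bar\Omega)$ such that all entry indices for $u_j^0=I_ju^0$ satisfy, for large $j$,*

$$\nu_j\ge cj^{d-2}h^{-2}.$$

*Proof.* The upper bound is Corollary 3.4. For the lower bound it suffices to find $N\sim j^{d-2}h^{-2}$ with $\|u_j^N-u_j\|\ge ch$. Indeed, all errors are uniformly bounded, so (1.5) then forces $\nu_j\ge N-Cj^5$.

For $d=2$, apply Proposition 5.3 with $\varepsilon=1$. Its initial iterate interpolates a fixed smooth function.

For $d=3$, let $\chi_1=\prod_i\sin\pi x_i$ and $u^0=1+\alpha\chi_1$ with small fixed $\alpha>0$. We have $P\chi_1=\mu\chi_1$ with $\mu=\cos\pi h$. By (i), the errors produced in the $n$-th half sweep of plain Gauß–Seidel relaxation satisfy

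$$\alpha\big((1-Kh^2)\mu\big)^n\chi_1\le e\le\alpha\mu^n\chi_1. \tag{5.5}$$

By (1.2), the factors in (ii) are therefore

$$\theta=\bar\theta\,\big(1+O(\alpha h^2\mu^n)\big),\qquad\bar\theta=\big(1+h^2\Phi''(1)/6\big)^{-1}.$$

Moreover, $R(u_j^0)=(1+O(\alpha))\,\alpha\Lambda\chi_1$ with $\Lambda=6h^{-2}(1-\mu)+\Phi''(1)\sim1$. All terms in (4.1) are nonnegative, and $\sum_nh^2\mu^n\le C$. Hence, uniformly in $\nu$ and at all red nodes,

$$R^\nu=(1+O(\alpha))A_\nu\chi_1,\qquad A_\nu=\alpha\Lambda(1+\bar\theta\mu)(\bar\theta\mu)^{2\nu+1}.$$

Choose $N\sim jh^{-2}$ with $((1-Kh^2)\mu)^{2N}\ge h$. Then $A_\nu\ge c\alpha h$ for $\nu<N$. Lemma 5.1, with $\chi_1$ and $\tau=1$, shows that these cycles are idle. The black values of $u_j^N-u_j$ thus obey (5.5) with $n=2N$. This gives $\|u_j^N-u_j\|\ge ch$. □

## 6. Nested Iteration

We finally consider $d=3$ and the nonlinearity (1.3). With $\psi=\psi_\kappa$ from (5.4), let

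$$u=1+\tfrac14\psi,\qquad f=-\Delta u+\tfrac12u^2,\qquad u_j^0=u_{j-1}. \tag{6.1}$$

The frequency $\kappa$ is large but fixed, and $j$ is large depending on $\kappa$. In this section, $C$ and $O(\cdot)$ are independent of $\kappa$, whereas $O_\kappa(\cdot)$ and $o(\cdot)$ may depend on it.

**Lemma 6.1.** *There is a function $\zeta\in C^\infty(\bar\Omega)$, vanishing on $\partial\Omega$, with $\|\zeta\|_{L^2}\le C\kappa$ and*

$$u_k=u+h_k^2\zeta+O_\kappa(h_k^4)\quad\text{on }\mathcal N_k. \tag{6.2}$$

*In particular, (1.4) holds. With $g=I_{j-1}u-u$, we have*

$$R(u_{j-1})=-\Delta_hg+O(\kappa^{7/2}h^2)\quad\text{on }\mathcal N_j. \tag{6.3}$$

*Proof.* The function $\lambda_p^{(k)}$ is even about $p$. Its integral over $x_2,x_3$ is $h_k^2$ times a one-dimensional hat function. Therefore

$$h_k^{-3}\int_\Omega f\lambda_p^{(k)}\,dx=f(p)+h_k^2\,Tf(p)+O_\kappa(h_k^4),$$

where $T$ is a homogeneous second order operator with constant coefficients, in which $\partial_1^2$ has the coefficient $\frac1{12}$. Define $\zeta$ by

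$$-\Delta\zeta+u\zeta=S:=Tf+\tfrac1{12}\sum_i\partial_i^4u,\qquad\zeta|_{\partial\Omega}=0.$$

The functions $S$ and $u-1$ have compact support, so the odd periodic extension of $\zeta$ is smooth.

The terms $\partial_1^4u$ cancel in $S$. Hence $\|S\|_\infty\le C\kappa^3$ and $\|S\|_{C^{1/2}}\le C\kappa^{7/2}$. The maximum principle and the gradient estimate for the Laplacian give $\|\zeta\|_{C^1}\le C\kappa^3$. Schauder's estimate, applied to $-\Delta\zeta=S-u\zeta$, then gives $\|\zeta\|_{C^2}\le C\kappa^{7/2}$. Furthermore, $S$ is a sum of second derivatives of compactly supported functions of size $O(\kappa)$. Duality and $H^2$-regularity yield $\|\zeta\|_{L^2}\le C\kappa$.

By Taylor expansion, $u+h_k^2\zeta$ satisfies the discrete equations up to $O_\kappa(h_k^4)$. The discrete comparison principle proves (6.2).

The remainder $\xi$ in (6.2) also satisfies $\Delta_{h_k}\xi=O_\kappa(h_k^4)$. By Parseval's identity, all second difference quotients of its odd periodic extension have discrete $L^2$-norm $O_\kappa(h_k^4)$. Their maximum is therefore $O_\kappa(h_k^{5/2})$.

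The operator $\Delta_hI_{j-1}$ is local and annihilates affine functions. Its values are thus bounded by $C$ times the largest second difference quotient on level $j-1$. Consequently, both $u_{j-1}-I_{j-1}u$ and its image under $\Delta_h$ are $O(\kappa^{7/2}h^2)$. Since $g=O(\kappa^2h^2)$, we get

$$R(u_{j-1})=-\Delta_hg-h^2S+O(\kappa^{7/2}h^2),$$

which proves (6.3). □

The initial residual has a large oscillating part and a small smooth part. We follow both through the smoother.

**Lemma 6.2.** *There is a $t_0=t_0(\kappa)>0$ such that, for $\nu\le t_0h^{-2}$ and at all red nodes $x$,*

$$R^\nu=\Big((-1)^{x_1/h}\,9^{-\nu-1}\kappa^2-\tfrac18\kappa^4h^2\Big)\psi+O(\kappa^{-1/2}A_\nu),\qquad A_\nu=9^{-\nu-1}\kappa^2+\tfrac18\kappa^4h^2. \tag{6.4}$$

*Proof.* If $x/h\equiv\eta\pmod 2$ with $\eta\in\{0,1\}^3$, then

$$g(x)=\tfrac12\big(u(x+h\eta)+u(x-h\eta)\big)-u(x).$$

Hence $g=h^2\sum_{\beta\in\{0,1\}^3}(-1)^{\beta\cdot x/h}g_\beta$ on $\mathcal N_j$, where, as $h\to0$,

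$$g_\beta\to G_\beta=\tfrac1{16}\sum_\eta(-1)^{\beta\cdot\eta}(\eta\cdot\nabla)^2u\qquad\text{in }C_0^\infty(\Omega).$$

In particular,

$$G_0=-\tfrac1{16}\kappa^2\psi+O(\kappa),\qquad \Delta G_0=\tfrac1{16}\kappa^4\psi+O(\kappa^3),\qquad G_{(1,0,0)}=\tfrac1{16}\kappa^2\psi+O(\kappa).$$

The other $G_\beta$ are $O(\kappa)$, and $G_{(1,1,1)}=0$.

We first evaluate

$$V_m=P^m(I+P)(-\Delta_hg)=6h^{-2}P^m(I-P^2)g.$$

Expand $g_\beta$ in the functions $\prod_i\sin\pi n_ix_i$. The coefficients decay faster than any power of $|n|$, uniformly in $h$. After multiplication by $(-1)^{\beta\cdot x/h}$, each term is an eigenvector of $P$ with eigenvalue $\frac13\sum_i(-1)^{\beta_i}\cos\pi n_ih$. The contributions to $V_m$ are as follows.

For $\beta=0$, the eigenvalues are $1-\frac16\pi^2|n|^2h^2+O(|n|^4h^4)$. The contribution is $-2h^2\Delta G_0+o(h^2)+O_\kappa(mh^4)$.

For $\beta=(1,1,1)$, the eigenvalues only change sign. The contribution is $o(h^2)$, because $G_\beta=0$.

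For the remaining $\beta$, frequencies $|n|>h^{-1/2}$ contribute $o(h^2)$. The other eigenvalues are $\pm\frac13+O(h)$, with the plus sign for $\beta=(1,0,0)$. Treating $m\le j^2$ and $m>j^2$ separately, we find the contribution

$$\tfrac{16}3\big(\pm\tfrac13\big)^m(-1)^{\beta\cdot x/h}G_\beta+o(3^{-m}+h^2),$$

uniformly in $m$.

Altogether, for $m\le2t_0h^{-2}+1$ and small $t_0$,

$$V_m=\Big((-1)^{x_1/h}\,3^{-m-1}\kappa^2-\tfrac18\kappa^4h^2\Big)\psi+O(3^{-m}\kappa+\kappa^3h^2).$$

It remains to compare $R^\nu$ with $V_{2\nu+1}$. We use (6.3), the bound $\|\Delta_hg\|_\infty\le C\kappa^2$, and telescoping in the factors $\Theta$ of (4.1). At red nodes this gives

$$|R^\nu-V_{2\nu+1}|\le C\kappa^{7/2}h^2+Ch^2\sum_{m\le2\nu}\|V_m\|_\infty\le C\kappa^{7/2}h^2,$$

provided that $t_0\le\kappa^{-1}$. □

**Theorem 6.3.** *Consider problem (6.1) with sufficiently large fixed $\kappa$. Assume (2.3) and red–black ordering. There is a $t_0>0$ such that, for all large $j$, the method with $B^{\rm sum}$ started from $u_{j-1}$ is idle in the cycles $\nu\le t_0h^{-2}$, and*

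$$\|u_j^\nu-u_j\|_{L^2}>\|u-u_j\|_{L^2},\qquad1\le\nu\le t_0h^{-2}. \tag{6.5}$$

*All entry indices satisfy $\nu_j\ge\frac12t_0h^{-2}$ for large $j$. In contrast, the method with $B^{\max}$ reduces $\mathcal E$ by a mesh-independent factor in every cycle, starting with the first.*

*Proof.* By (6.4), condition (5.2) holds with $A=A_\nu$ and a function $\tau$ that equals $|\sin\kappa x_1|$ for odd $x_1/h$. Here we choose $\kappa$ so large that the remainder is at most $A_\nu/32$ and $\kappa^4\ge8C_\chi$. Lemma 5.1 and induction show that the cycles are idle.

By (6.2), the initial error is $g+3h^2\zeta+o(h^2)$ at the nodes. By (i), all errors of plain Gauß–Seidel relaxation are then $O_\kappa(h^2)$. Let

$$M_n=2h^3\sum_pe(p)\psi(p),$$

where the sum runs over the values produced in the $n$-th half sweep. For $n=0$ we take the initial black values. The expansion of $g$ gives

$$M_0=-\tfrac1{16}\kappa^2h^2\|\psi\|_{L^2}^2+O(\kappa h^2).$$

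The symmetry of $P$, (i) and (4.2) give $M_{n+1}-M_n=O_\kappa(h^4)$. After decreasing $t_0$, we therefore have $|M_n-M_0|\le h^2$ throughout the cycles under consideration.

The smoothed iterate satisfies

$$\langle\mathcal Mu_j^\nu-u_j,\psi\rangle=\tfrac12(M_{2\nu+1}+M_{2\nu+2}).$$

By (4.3), red corrections stop once $LB_l^2\ge\|R^\nu\|_\infty$. Hence $\sum_l|y_l|=O_\kappa(1)$, and $\mathcal C$ changes this scalar product by $O_\kappa(h^3)$. Replacing $\langle\cdot,\psi\rangle$ by the $L^2$ scalar product costs $O_\kappa(h^4)$. Since $\|\psi\|_{L^2}\ge c$, the Cauchy–Schwarz inequality yields

$$\|u_j^\nu-u_j\|_{L^2}\ge\tfrac1{16}\kappa^2h^2\|\psi\|_{L^2}-C\kappa h^2. \tag{6.6}$$

The vertices of each simplex lie in two adjacent grid planes $x_1=\text{const}$. Taylor expansion thus gives $|u-I_ju|\le\frac18h^2|\partial_1^2u|+C\kappa h^2$. Together with Lemma 6.1, this shows

$$\|u-u_j\|_{L^2}\le\tfrac1{32}\kappa^2h^2\|\psi\|_{L^2}+C\kappa h^2.$$

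Now (6.5) follows for large $\kappa$. Moreover, (6.6) and (1.5) force $\nu_j\ge t_0h^{-2}-O_\kappa(j^5)$.

Finally, the inverse inequality gives $\|u_{j-1}-u_j\|=O_\kappa(h)$. With $B^{\max}$, all later errors obey the same bound, because the energy decreases. Since $\Gamma^{\max}=h^{-1}$, the last assertion follows from (3.7). □

Three questions remain open. We have not proved the lower bounds for orderings other than red–black. For small $\varepsilon$, the number of cycles needed to halve $\mathcal E$ is only enclosed between the bounds of Proposition 5.3 and Theorem 3.3. We also have no analogue of Theorem 6.3 for $d=2$, the setting of the experiments in [7].
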